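# Choosing the Rules Before the Black Box: Minimax Rates for Hybrid Interpretable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Pre-Black-Box paradigm, the rules of a hybrid model are chosen before its black box is available. HybridCORELS$_{\rm Pre}$ does so by assuming a perfect black box, whose errors it estimates by counting inconsistent training examples. We determine how far this approach can be improved. Our setting has $K$ possible inputs, a Bayes-optimal black box, and a worst-case family of at most $2^d$ rule prefixes that meet the transparency constraint, with $K/d$ above an absolute constant. We give the minimax regret of prefix selection up to absolute constants, jointly in $K$, $d$, the sample size, the transparency and the loss of the best prefix. We do so both for an unknown and for a known input marginal.

At fixed transparency, the inconsistency count needs order $K/\epsilon^2$ examples to reach a small regret $\epsilon$. With an unknown marginal, the best possible saving is a factor of order $L=\ln(K/d)$. It grows to $\min\{L/\epsilon,L^3\}$ when some prefix loses no accuracy. If the marginal is also known, the sample complexity falls to $K^{1-\Theta(\sqrt\epsilon)}$ for fixed $d$ and $\epsilon$. The results are statistical: our learner enumerates pairs of prefixes and its constants are large.

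## 1. Introduction

A hybrid interpretable model answers some queries with a short list of rules and sends the others to a black box. Early methods wrap the rules around a black box that is already trained (Wang, 2019; Pan et al., 2020). Later work covers decision lists with guarantees on coverage and accuracy (Frost et al., 2024) and tree-based variants (Heile et al., 2026; Schwartz et al., 2026).

Ferry, Laberge and Aïvodji (2023) proposed the opposite order, which they call *Pre-Black-Box*. Rules that are chosen first must anticipate what the black box will achieve. An error costs nothing where the label is pure noise, but it is costly where the black box would have been right. Their algorithm HybridCORELS$_{\rm Pre}$ accounts for this by counting, among the deferred examples, those that no classifier can fit because identical inputs carry different labels. Their experiments show that this term matters at medium to high transparency. Their optimality certificate, however, concerns the training set. How good is the selected prefix on the population, and how much better could any method do?

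The closest results come from the estimation of distribution functionals. Estimating a Bayes error on $K$ points amounts to estimating an $L_1$ distance. With $M$ examples, the plug-in error $\sqrt{K/M}$ can be improved to $\sqrt{K/(M\ln K)}$ and no further (Valiant and Valiant, 2011; Jiao et al., 2018). Liu and Oh (2019) treat the one-sided version of this distance. Deciding whether a given prefix loses any accuracy is an instance of testing monotonicity over a matching. For that problem, Aliakbarpour et al. (2019) prove the sample bounds $\Omega(K\ln^2(1/\epsilon)/\ln K)$ and $O(K/(\epsilon^2\ln K))$. For the Gaussian orthant, Blanchard et al. (2018), building on Juditsky and Nemirovski (2002), leave a factor $\ln^{3/2}$ between their bounds on the separation rate. Tolerant testing around a point null is studied by Canonne et al. (2022) and Kania et al. (2025).

These works concern a single functional, whereas we must choose among many prefixes. Our contributions are the following.

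- We determine the minimax regret of this choice in all of its parameters (Theorem 1). It lies below the estimation rate above when a nearly lossless prefix exists, and also when transparency is high.
- We show that knowing the input marginal changes the formula by one substitution, which can reduce the sample size polynomially.
- We determine the worst-case regret of the inconsistency count (Theorem 2), and hence the room for improving it (Corollary 3).
- We give one learner for each setting that attains the rate without knowing the loss of the best prefix (Section 3).

Two special cases recover orders known from the works above, and we do not count them as new. With two prefixes, constant transparency and an unknown marginal, they are the rate $\sqrt{K/(M\ln K)}$ for arbitrary tasks and the threshold $K/\ln K$ for constant regret.

## 2. The Pre-Black-Box Paradigm: a Minimax Analysis

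In this section we define the selection problem, state its minimax regret, and compare it with the regret of the inconsistency count.

### 2.1 Definitions

The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants. We write $z_+=\max\{z,0\}$.

Let $\mathcal X$ be a set of $K$ inputs, called *cells*. For instance, $n$ binary features give $K=2^n$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. A *prefix* is a partial classifier $r:\Omega_r\to\{0,1\}$ with $\Omega_r\subseteq\mathcal X$. Its *transparency* is the probability $\mathcal D(\Omega_r)$ that an input falls in $\Omega_r$.

We assume that the black box is a Bayes classifier. The error of the hybrid model then exceeds the Bayes error by
$$\Delta(r)=\sum_{x\in\Omega_r}\big(\mathcal D(x,1-r(x))-\mathcal D(x,r(x))\big)_+ .\tag{1}$$
We call $\Delta(r)$ the *loss* of $r$, and we call $r$ *lossless* if $\Delta(r)=0$.

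Let $S\sim\mathcal D^M$ be the training set. For $x\in\Omega_r$, let $A_x^r$ and $B_x^r$ count the examples at $x$ that $r$ classifies wrongly and correctly. Let $\mathrm{incons}(\cdot)$ be the sum over cells of the number of examples with the minority label, and let $S_r$ be the examples captured by $r$. The error term minimized by HybridCORELS$_{\rm Pre}$ is
$$\frac{\sum_{x\in\Omega_r}A^r_x+\mathrm{incons}(S\setminus S_r)}M=\frac{\mathrm{incons}(S)}M+\frac1M\sum_{x\in\Omega_r}(A_x^r-B_x^r)_+ .\tag{2}$$
Up to a term independent of $r$, this is the plug-in estimate of (1).

Fix a family $\mathcal R$ of prefixes, a transparency level $\psi\in[0,1)$ and a tolerance $\tau\in[0,1]$. A distribution is *admissible* if
$$\mathcal D(\Omega_r)\ge\psi\ \text{ for all }r\in\mathcal R,\qquad \min_{r\in\mathcal R}\Delta(r)\le\tau .$$
Thus $\mathcal R$ is the feasible set, and it may also encode a limit on the number of rules. The value $\tau=1$ imposes no restriction, while $\tau=0$ says that some feasible prefix is lossless.

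A learner maps $S$ to a prefix $\hat r\in\mathcal R$, possibly at random. The *minimax regret* is
$$\mathrm{Reg}=\sup_{|\mathcal R|\le2^d}\ \inf_{\hat r}\ \sup_{\mathcal D\text{ admissible}}\ \mathbb E\Big[\Delta(\hat r)-\min_{r\in\mathcal R}\Delta(r)\Big].$$
In the *known-marginal* setting, the learner also receives the marginal of $\mathcal D$ on $\mathcal X$. This models unlimited unlabeled data.

### 2.2 The Cost of Choosing the Rules First

Put
$$q=1-\psi,\qquad L=\ln\frac Kd,\qquad \rho=\sqrt{\frac K{qML}},\qquad
\sigma=\begin{cases}\rho&\text{(unknown marginal)},\\ \operatorname{arsinh}(\rho L)/L&\text{(known marginal)}.\end{cases}$$
Let $T=\min\{L,\ \ln(e+q\sigma/\tau)\}$, with $T=L$ when $\tau=0$.

**Theorem 1.** *There is an absolute constant $C_0\ge3$ such that, for all integers $d\ge1$, $K\ge C_0d$ and $M\ge d$, all $\psi\in[0,1)$ and $\tau\in[0,1]$, and in both settings,*
$$\mathrm{Reg}\ \asymp\ \sqrt{\frac dM}+q\,\min\Big\{1,\ \sigma^2+\frac\sigma T\Big\}.$$
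*The upper bound is attained by a deterministic learner that does not use $\tau$.*

*Proof.* The learner is described in Section 3 and analyzed in Appendices A and B. The lower bound is proved in Appendix C. ∎

Suppose that the same black box were available beforehand. Empirical risk minimization over the $2^d$ hybrid models would then have regret $O(\sqrt{d/M})$, by Hoeffding's inequality and a union bound. The second term of Theorem 1 is therefore due to the order of training.

We note three limitations. First, the black box is ideal. This is the population version of the assumption behind (2). It describes a black box with knowledge from outside $S$, such as a pre-trained model or an expert. Second, the lower bound is for a worst-case family $\mathcal R$, and particular families can be easier. Third, the constants in the upper bound are too large for us to claim a practical gain.

### 2.3 How Far the Inconsistency Count Can Be Improved

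The *plug-in learner* minimizes (2) over $\mathcal R$, breaking ties arbitrarily.

**Theorem 2.** *Assume the conditions of Theorem 1 and $qM\ge1$. For every $\tau$, the worst-case expected regret of the plug-in learner is of order*
$$\sqrt{d/M}+\min\big\{q,\ \sqrt{qK/M}\big\}.$$
*The second term already arises with two one-rule prefixes, one of which is lossless.*

**Corollary 3.** *Let $K\ge C_0d$ and $0<\epsilon\le cq$, for a small enough absolute constant $c$. The number of examples needed for worst-case expected regret $\epsilon$ has the following order.*

| | Arbitrary task ($\tau=1$) | A lossless prefix exists ($\tau=0$) |
|---|---|---|
| Plug-in learner | $\dfrac d{\epsilon^2}+\dfrac{qK}{\epsilon^2}$ | $\dfrac d{\epsilon^2}+\dfrac{qK}{\epsilon^2}$ |
| Best learner, unknown marginal | $\dfrac d{\epsilon^2}+\dfrac{qK}{\epsilon^2L}$ | $\dfrac d{\epsilon^2}+\dfrac K{\epsilon L}+\dfrac{qK}{\epsilon^2L^3}$ |
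| Best learner, known marginal ($d,q,\epsilon$ fixed, $K\to\infty$) | $K^{1-\Theta(\epsilon/q)}$ | $K^{1-\Theta(\sqrt{\epsilon/q})}$ |

*Proof.* Both statements are proved in Appendix D. ∎

Exponents of the form $1-\Theta(\sqrt\epsilon)$ have appeared in other problems (Kong and Valiant, 2018; Aliakbarpour et al., 2019).

### 2.4 Takeaways

Within this model, the analysis has three consequences.

1. With $n$ binary features and an unknown marginal, every Pre-Black-Box method needs $\Omega(2^n/n)$ examples in the worst case to reach regret $cq$. This holds even with two prefixes, one of which is lossless.
2. In the worst case, the inconsistency count gains nothing from the existence of a lossless prefix. An optimal learner does gain, and knowing the marginal makes its advantage polynomial in $K$.
3. High transparency makes selection easier, because the regions of any two feasible prefixes must then nearly coincide.

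## 3. Learning Minimax-Optimal Prefixes

We make two changes to (2). We replace the score $(A-B)_+$ of each cell, and we use the new score only where one prefix predicts and another defers.

### 3.1 Replacing the Inconsistency Count

For $s>0$, let
$$\gamma(s)=\begin{cases}1/\sqrt{sL}&\text{(unknown marginal)},\\ \operatorname{arsinh}\big(\sqrt{L/s}\big)/L&\text{(known marginal)}.\end{cases}$$
Then $\sigma=\gamma(\bar s)$ for $\bar s=qM/K$. Let $\omega^2=\max\{1,L/68\}$.

**Proposition 4.** *There is an absolute constant $C_*$ with the following property. For each integer $1\le t\le\omega^2$ there is a score $\hat f_t:\mathbb N^2\to\mathbb R$, with $\hat f_t(0,0)=0$, such that:*

*(i) increasing either argument by one changes $\hat f_t$ by at most $\Lambda=C_*e^{L/4}$;*

*(ii) for independent $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$ with $s=a+b>0$,*
$$(a-b)_+-e_t(s)\ \le\ \mathbb E\hat f_t(A,B)\ \le\ 36^{t-1}(a-b)_++e_t(s),$$
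*where $e_t(s)=C_*s\big(\gamma(s)/t+\gamma(s)^2\big)$.*

*In the known-marginal setting, $\hat f_t$ may depend on $s$.*

Larger values of $t$ reduce the additive error and magnify the true loss. This magnification does little harm to a nearly lossless prefix, which explains the factor $1/T$ in Theorem 1.

Estimating a smooth surrogate without bias goes back to Lepski et al. (1999). The factorization $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$ was used for this purpose by Jiao et al. (2018). We compose a Chebyshev polynomial with a band-limited function of the two factors. With an unknown marginal, one formula then serves all cells, without sample splitting or an upper limit on $M$. For light cells of known mass, we use moment estimates as in Tian et al. (2017).

### 3.2 Comparing Prefixes in Pairs

For $r,r'\in\mathcal R$, let $J(r,r')$ be the part of the sum (1) over $\Omega_r\setminus\Omega_{r'}$, and let
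$$I(r,r')=\mathbb E\Big[\mathbb 1[x\in\Omega_r\cap\Omega_{r'}]\big(\mathbb 1[r(x)\ne y]-\mathbb 1[r'(x)\ne y]\big)\Big].$$
Since $z_+-(-z)_+=z$, every admissible distribution satisfies
$$\Delta(r)-\Delta(r')=I(r,r')+J(r,r')-J(r',r),\tag{3}$$
$$0\le J(r,r')\le\min\{q,\Delta(r)\},\qquad I(r,r')+J(r,r')\le\Delta(r).\tag{4}$$

**Objective.** Let $\hat I$ be the empirical version of $I$. Define
$$\hat J_t(r,r')=\frac1M\sum_{x\in\Omega_r\setminus\Omega_{r'}}\hat f_t(A_x^r,B_x^r),\qquad \eta_t=2C_*q\Big(\frac\sigma t+\sigma^2\Big).$$
With a known marginal, cell $x$ uses the score for $s=M\mathcal D(x)$, and cells of mass zero are omitted. If $\sigma>1/8$, set $U(r,r')=\hat I(r,r')+q$. Otherwise set
$$U(r,r')=\hat I(r,r')+\min\Big\{\hat J_1(r,r')-\hat J_1(r',r)+2\eta_1,\ \min_{1\le t\le\omega^2}\big(\hat J_t(r,r')+\eta_t\big)\Big\}.$$
Up to sampling fluctuations, $U(r,r')$ is an upper bound on $\Delta(r)-\Delta(r')$. As in selection by pairwise comparisons for density estimation (Devroye and Lugosi, 2001), the learner returns
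$$\hat r\in\arg\min_{r\in\mathcal R}\ \max_{r'\in\mathcal R}U(r,r').$$

## 4. Conclusion

We determined the statistical cost of choosing the interpretable part of a hybrid model before a Bayes-optimal black box is available. From labeled data alone, the worst-case sample size of the HybridCORELS$_{\rm Pre}$ error term can be reduced by a factor of order at most $\ln^3(K/d)$. At fixed transparency this factor is attained for small regret when a lossless prefix exists. A known marginal permits a polynomial saving. It remains open whether these rates can be reached by an efficient branch-and-bound search, and what they become for a black box of limited capacity.

## References

- M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. COLT, 2019.
- G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.
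- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- J. Ferry, G. Laberge and U. Aïvodji. Learning hybrid interpretable models: theory, taxonomy, and methods. arXiv:2303.04437, 2023.
- N. Frost, Z. Lipton, Y. Mansour and M. Moshkovitz. Partially interpretable models with guarantees on coverage and accuracy. ALT, 2024.
- Z. Heile, H. McTavish, M. Seltzer and C. Rudin. Multistage defer trees for hybrid interpretability. arXiv:2606.30995, 2026.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.
- L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
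- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- X. Liu and S. Oh. Minimax optimal estimation of approximate differential privacy on neighboring databases. NeurIPS, 2019.
- D. Pan, T. Wang and S. Hara. Interpretable companions for black-box models. AISTATS, 2020.
- L. Schwartz, F. Berton and T. van Erven. Partially interpretable decision trees. arXiv:2611.06428, 2026.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.
- T. Wang. Gaining free or low-cost interpretability with interpretable partial substitute. ICML, 2019.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

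## Appendix A. Proof of Proposition 4

### A.1 A surrogate for the positive part

Let
$$\varphi(z)=\frac2\pi\int_0^z\frac{\sin^2y}{y^2}\,dy .$$
This function is entire and odd, and it increases from $-1$ to $1$ on $\mathbb R$. For $z>0$ we have $\varphi(z)\ge0.45\min\{z,1\}$ and $1-\varphi(z)\le2/(\pi z)$. Hence
$$1/\varphi(z)\le1+3/z\qquad(z>0).\tag{5}$$
For complex $z$, both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$. This bounds $\varphi'$, and integrating vertically from the real axis bounds $\varphi$:
$$|\varphi(z)|\le e^{2|\operatorname{Im}z|},\qquad |z^j\varphi'(z)|\le e^{2|\operatorname{Im}z|}\quad(j=0,1,2).\tag{6}$$

Let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$. Define
$$W_1(z)=\frac{1+z}2,\qquad W_t(z)=(1+z)\,\frac{\mathrm{Ch}_t(1+2z)-1}{2t^2z}\quad(t\ge2).$$
All derivatives of $\mathrm{Ch}_t$ at $1$ are nonnegative, $\mathrm{Ch}_t'(1)=t^2$, and $\mathrm{Ch}_t(3)\le6^t$. So $W_t$ is a polynomial of degree $t$ whose coefficients are nonnegative and sum to at most $6^t/t^2$. For $R\ge1$ and $|z|\le R$, this gives
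$$|W_t(z)|\le6^tR^t,\qquad |W_t'(z)|\le6^tR^{t-1}.\tag{7}$$

Let $D\ne0$ be real, and let $Q\in(-1,1)$ have the same sign as $D$. We claim that
$$D_+-\frac{|D|}{t^2}\Big(\frac1{|Q|}-1\Big)\ \le\ D\,W_t(Q)\ \le\ 36^{t-1}D_+ .\tag{8}$$
For $t=1$ this follows from $DW_1(Q)=D_+-|D|(1-|Q|)/2$. For $t\ge2$ and $Q>0$, we have $1=W_t(0)\le W_t(Q)\le6^t\le36^{t-1}$. For $t\ge2$ and $Q<0$, the bound $|\mathrm{Ch}_t|\le1$ on $[-1,1]$ gives $0\le W_t(Q)\le(1-|Q|)/(t^2|Q|)$.

### A.2 Bounded unbiased estimators

For an entire function $g$ on $\mathbb C^2$, define $\hat g$ by
$$e^{a+b}g(a,b)=\sum_{A,B\ge0}\hat g(A,B)\frac{a^Ab^B}{A!\,B!}.$$
Then $\mathbb E\hat g(A,B)=g(a,b)$ for independent Poisson variables with means $a$ and $b$. Differentiating the series gives
$$\widehat{\partial_ag}(A,B)=\hat g(A+1,B)-\hat g(A,B),\tag{9}$$
and likewise for $b$.

**Lemma 5.** *Let $\beta\ge0$. If $|g(u^2,v^2)|\le Ge^{\beta(|\operatorname{Im}u|+|\operatorname{Im}v|)}$ on $\mathbb C^2$, then $|\hat g|\le6Ge^{\beta^2/2}$ everywhere.*

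*Proof.* Apply Cauchy's formula on the circles $|a|=A$ and $|b|=B$. The resulting bound is $G$ times one factor for each variable. If $A=0$, we evaluate at $a=0$ and the factor is $1$.

Otherwise write $a=Ae^{i\vartheta}$ and $y=\sqrt A\,|\sin(\vartheta/2)|$. Then $|\operatorname{Im}\sqrt a|=y$ and $|e^a|=e^{A-2y^2}$. Since $A!\le e\sqrt A(A/e)^A$ and $y\ge\sqrt A|\vartheta|/\pi$, the factor is at most
$$\frac{e\sqrt A}{2\pi}\int_{-\pi}^\pi e^{-2y^2+\beta y}d\vartheta\le\frac{e\sqrt A}{2\pi}e^{\beta^2/4}\int_{\mathbb R}e^{-A\vartheta^2/\pi^2}d\vartheta=\frac{e\sqrt\pi}2e^{\beta^2/4}.$$
Finally, $(e\sqrt\pi/2)^2<6$. ∎

### A.3 Unknown marginal

Put $\kappa=\omega/t$, $a=u^2$, $b=v^2$ and $u_\pm=u\pm v$. Define
$$Q=\varphi(\kappa u_-)\varphi(\kappa u_+),\qquad f_t(a,b)=(a-b)W_t(Q).$$
The function $Q$ is even in $u$ and in $v$. So $f_t$ is entire in $(a,b)$, with real Taylor coefficients. We take its estimator $\hat f_t$ from A.2, for which $\hat f_t(0,0)=f_t(0,0)=0$.

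**Property (ii).** The case $a=b$ is immediate. For distinct $a,b\ge0$, take $u,v\ge0$. Then $Q$ has the sign of $a-b=u_-u_+$, and $|u_-|\le u_+\le\sqrt{2s}$. By (5), the error term in (8) is at most
$$\frac{|u_-|u_+}{t^2}\Big[\Big(1+\frac3{\kappa|u_-|}\Big)\Big(1+\frac3{\kappa u_+}\Big)-1\Big]\le\frac{6\sqrt{2s}}{\omega t}+\frac9{\omega^2}.$$
Since $\omega^2\ge L/68$, this is at most $e_t(s)$ when $C_*$ is large enough.

**Property (i).** Let $u,v$ be complex, and put $Y=|\operatorname{Im}u|+|\operatorname{Im}v|$ and $R=e^{4\kappa Y}$. By (6), $|Q|\le R$. Since $u_-+u_+=2u$, we have $|u_-u_+|\le|u_\pm|^2+2|u||u_\pm|$ for either sign. Applying (6) to the two terms of $\partial_uQ$ gives
$$|u_-u_+\,\partial_uQ|\le2\big(1/\kappa+2|u|\big)R .$$
Now
$$\partial_af_t=W_t(Q)+W_t'(Q)\,\frac{u_-u_+\,\partial_uQ}{2u},$$
and $1/\kappa\le\omega$. For $|u|\ge1$, (7) therefore yields $|\partial_af_t|\le(3+\omega)6^te^{4\omega Y}$. The maximum principle in $a$ extends this to $|u|\le1$ at the cost of a factor $e^{4\omega}$. Since $\omega\ge1$ and $t\le\omega^2$,
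$$|\partial_af_t|\le e^{7.2\omega^2}e^{4\omega Y}\qquad\text{on }\mathbb C^2.$$
The same argument, with $u_+-u_-=2v$, bounds $\partial_bf_t$. By (9) and Lemma 5, the increments of $\hat f_t$ are at most $6e^{15.2\omega^2}\le e^{17\omega^2}\le e^{17}e^{L/4}$.

### A.4 Known marginal

**Case $s\ge L$.** Here $\gamma(s)\ge0.88/\sqrt{sL}$, so the score of A.3 suffices.

**Case $s<L$.** Let $\ell=\lfloor1/(200\gamma(s))\rfloor$. If $\ell=0$, take $\hat f_t=0$, whose error is at most $s\le200^2s\gamma(s)^2$.

Otherwise let $t'=\min\{t,\ell\}$ and
$$F(\theta)=\theta\,W_{t'}\big(\varphi(\ell\theta/t')\big)=\sum_jc_j\theta^j .$$
By (5) and (8), real $\theta$ satisfy $\theta_+-3/(\ell t')\le F(\theta)\le36^{t-1}\theta_+$. By (6) and (7), $|F|\le2e^{6\ell}$ on the circle $|\theta|=2$. Hence $|c_j|\le2e^{6\ell}2^{-j}$. The Taylor polynomial $P$ of degree $m=12\ell$ thus differs from $F$ on $[-1,1]$ by at most $2e^{6\ell}2^{-12\ell}\le\ell^{-2}$.

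Set $\hat f_t(A,B)=0$ if $A+B<m$. Otherwise set
$$\hat f_t(A,B)=\frac s{\mathbb P[\mathrm{Poi}(s)\ge m]}\ \mathbb E\sum_{j\le m}c_j\,\varepsilon_1\cdots\varepsilon_j ,$$
where the signs $\varepsilon_i$ are drawn without replacement from $A$ plus signs and $B$ minus signs. For Poisson counts, conditionally on $A+B$, these signs are i.i.d. with mean $\theta=(a-b)/s$. So $\mathbb E\hat f_t=sP(\theta)$. The additive error is at most $s\big(3/(\ell t)+4/\ell^2\big)$, and $1/\ell\le400\gamma(s)$. This proves (ii).

For (i), note that $L\gamma(s)\ge0.88$, so $\ell\le L/176$ and $m\le L$. Also $\ln(1+L/s)\le2L\gamma(s)$. Splitting a Poisson variable into $m$ independent parts gives
$$\mathbb P[\mathrm{Poi}(s)\ge m]\ge(1-e^{-s/m})^m\ge(1+m/s)^{-m}\ge e^{-24\ell L\gamma(s)}\ge e^{-0.12L}.$$
Hence $|\hat f_t|\le4Le^{6\ell+0.12L}\le4Le^{0.16L}\le Ce^{L/4}$, and the increments are at most twice this. ∎

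## Appendix B. Proof of Theorem 1: Upper Bound

We first pass from Poisson counts to a sample of fixed size.

**Lemma 6.** *Let $F$ be a sum of cell scores over a set of cells of mass $p\le q$. Suppose that each score changes by at most $\Lambda$ when a count increases by one. Let $\bar F$ be the mean of $F$ under independent Poisson counts with means $M\mathcal D(x,y)$. For $S\sim\mathcal D^M$ and $u\ge1$, with probability at least $1-4e^{-u}$,*
$$|F-\bar F|\le C\Lambda\big(\sqrt{qMu}+u\big).$$

*Proof.* Assume $p>0$, since otherwise $F=\bar F$. Let $N$ be the number of examples that fall in the set. Let $m(j)$ be the mean of $F$ on $j$ examples drawn from $\mathcal D$ conditioned on the set. Then $m$ is $\Lambda$-Lipschitz and $\bar F=\mathbb E\,m(\mathrm{Poi}(Mp))$. Therefore
$$|m(N)-\bar F|\le\Lambda\big(|N-Mp|+\sqrt{Mp}\big).$$
McDiarmid's inequality, applied conditionally on $N$, gives $|F-m(N)|\le\Lambda\sqrt{2Nu}$. Bernstein's inequality gives $|N-Mp|\le\sqrt{2Mpu}+u$. Each of these fails with probability at most $2e^{-u}$. ∎

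Let $r^\star$ minimize $\Delta$ over $\mathcal R$. Let $Z_0=\max_{r,r'}|\hat I-I|$. Hoeffding's inequality gives $\mathbb EZ_0\le C\sqrt{d/M}$.

**Case $\sigma>1/8$.** By (3) and (4), $\Delta(r)-\Delta(r')\le U(r,r')+Z_0$. Optimality of $r^\star$ gives $I(r^\star,r')\le J(r',r^\star)\le q$. The regret is thus at most $\max_{r'}U(r^\star,r')+Z_0\le2q+2Z_0$, as required.

**Case $\sigma\le1/8$.** Let $J_t$ be the mean of $\hat J_t$ under Poisson counts.

*Bias.* The function $\gamma$ is nonincreasing. The function $\sqrt s\,\gamma(s)$ is nondecreasing, by concavity of $\operatorname{arsinh}$ in the known-marginal setting. Hence $s\gamma(s)^j\le(s+\bar s)\sigma^j$ for $j=1,2$. The sum of $M\mathcal D(x)+\bar s$ over $\Omega_r\setminus\Omega_{r'}$ is at most $2qM$. Proposition 4 then gives
$$J-\eta_t\le J_t\le36^{t-1}J+\eta_t .\tag{10}$$

*Fluctuations.* Let $Z_1=\max_{r,r',t}|\hat J_t-J_t|$, a maximum of at most $4^dL$ terms. We apply Lemma 6, take a union bound and integrate the tail. Using $d=Ke^{-L}$ and $K/M=q\rho^2L$,
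$$\mathbb EZ_1\le Ce^{L/4}\Big(\sqrt{\frac{qdL}M}+\frac{dL}M\Big)=Cq\big(\rho Le^{-L/4}+\rho^2L^2e^{-3L/4}\big).$$
In both settings $\rho\le\sinh(\sigma L)/L\le\sigma e^{L/8}$. Therefore
$$\mathbb EZ_1\le Cq\big(\sigma/L+\sigma^2\big)\le Cq\big(\sigma/T+\sigma^2\big).$$

*Selection.* Put $Z=Z_0+2Z_1$. By (3), (4) and (10), every pair satisfies $\Delta(r)-\Delta(r')\le U(r,r')+Z$. The same relations give, for every $r'$,
$$U(r^\star,r')\le Z+\min\Big\{4\eta_1,\ \min_t\big(36^{t-1}\tau+2\eta_t\big)\Big\}.$$
The first term uses $\Delta(r^\star)-\Delta(r')\le0$. The second uses $I+36^{t-1}J\le36^{t-1}\Delta(r^\star)$, which follows from (4). By the definition of $\hat r$,
$$\Delta(\hat r)-\Delta(r^\star)\le2Z+\min\Big\{4\eta_1,\ \min_t\big(36^{t-1}\tau+2\eta_t\big)\Big\}.$$

If $T<68$, then $4\eta_1\le Cq(\sigma^2+\sigma/T)$. Otherwise take $t=\lfloor T/68\rfloor\le\omega^2$, so that $\eta_t\le Cq(\sigma^2+\sigma/T)$. The definition of $T$ gives $\tau\le q\sigma/(e^T-e)\le2q\sigma e^{-T}$. Hence $36^{t-1}\tau\le2q\sigma e^{-T/2}\le Cq\sigma/T$. Taking expectations completes the proof. ∎

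## Appendix C. Proof of Theorem 1: Lower Bound

We build two laws for the label intensities of a cell. A rule predicting $1$ is nearly lossless under the first and lossy under the second, yet the observed counts are almost identically distributed. Priors with one atom just outside an interval come from Juditsky and Nemirovski (2002), and unnormalized Poisson priors are used as in Wu and Yang (2019). We add an exponentially small correction to such priors, which produces the dependence on $\tau$.

We write $\mathcal F\nu(\xi)=\int e^{-i\xi z}d\nu(z)$. Two probability measures are *matched* if their Fourier transforms agree on $[-1,1]$.

### C.1 Matched priors

**Lemma 7.** *There are absolute constants $p>0$ and $C$ for which the following matched pairs $(\mu_0,\mu_1)$ exist.*

*(a) A pair with second moments at most $C$, such that $\mu_0$ is supported on the odd integers and $\mu_1(\{0\})\ge p$.*

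*(b) For each integer $t\ge1$, a pair with second moments at most $Ct^2$, such that*
$$\mu_1\big(\{-1/(30t)\}\big)\ge p,\qquad\int_{\mathbb R\setminus[0,t]}(1+|z|)\,d\mu_0\le Ce^{-t}.$$

*Proof.* Fix a real Schwartz function $g$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Four integrations by parts in the inversion formula give
$$|g^{(t)}(z)|\le C3^t(1+|z|)^{-4}\qquad(t\ge0).$$
For a finitely supported signed measure $\lambda$, define
$$\lambda'=\sum_{j\text{ odd}}2\,(\lambda*g)(j)\,\delta_j,\qquad\nu=\lambda-\lambda'.$$
By Poisson summation, $\mathcal F\lambda'(\xi)=\sum_{m\in\mathbb Z}(-1)^m(\mathcal F\lambda\cdot\mathcal Fg)(\xi+\pi m)$. Since $\pi-1>2$, this equals $\mathcal F\lambda(\xi)$ on $[-1,1]$. So $\mathcal F\nu$ vanishes there, and in particular the positive and negative parts of $\nu$ have equal mass. Let $\mu_1$ and $\mu_0$ be these two parts, normalized. They are matched.

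For (a), take $\lambda=\delta_0$.

For (b), let $\ell=t/30$ and $z_*=-\ell/t^2$. Let $y_0,\dots,y_t$ be the Chebyshev extremal nodes of $[0,\ell]$, with Lagrange basis $l_0,\dots,l_t$. Take
$$\lambda=\delta_{z_*}-\sum_il_i(z_*)\,\delta_{y_i}.$$
This measure annihilates polynomials of degree at most $t$. The numbers $l_i(z_*)$ alternate in sign, so
$$\sum_i|l_i(z_*)|=\mathrm{Ch}_t(1+2/t^2)\le\cosh2<4 .$$
The support of $\lambda$ lies in $[-\ell,\ell]$. Taylor's theorem then gives
$$|(\lambda*g)(j)|\le\frac{5\ell^t}{t!}\cdot\frac{C3^t(1+\ell)^4}{(1+|j|)^4}\le\frac{Ce^{-t}}{(1+|j|)^4},$$
because $(3\ell)^t/t!\le(e/10)^t$ and $e^2<10$. Thus $\int(1+z^2)\,d|\lambda'|\le Ce^{-t}$.

Since $z_*$ is not an integer, $\nu(\{z_*\})=1$. The normalizing mass therefore lies in $[1,C]$. Outside $[0,t]$ the measure $\lambda$ is nonnegative, so the negative part of $\nu$ is at most $|\lambda'|$ there. These facts give all the claims of (b). ∎

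**Lemma 8.** *There is an absolute constant $C_1\ge2$ with the following property. Let $n\ge1$ be an integer. Let $a(z)$ and $b(z)$ be entire functions, nonnegative on $\mathbb R$, such that*
$$|a|+|b|-\operatorname{Re}(a+b)\le n\qquad\text{whenever }|\operatorname{Im}z|\le C_1n .$$
*Then the mixtures of $\mathrm{Poi}(a(z))\otimes\mathrm{Poi}(b(z))$ under two matched measures are within total variation distance $e^{-n}$.*

*Proof.* For $h:\mathbb N^2\to[-1,1]$, consider the entire function
$$H(z)=e^{-a-b}\sum_{A,B}h(A,B)\frac{a^Ab^B}{A!\,B!}.$$
It is bounded by $e^n$ on the strip. By Cauchy's estimate, all its derivatives are bounded on $\mathbb R$, and $|H^{(n)}|\le n!\,e^n/(C_1n)^n\le(e/C_1)^n$ there.

We now use the classical argument for Bohr's inequality. Let $\chi$ have Fourier transform $1/(i\xi)$ for $|\xi|\ge1$ and $-i\xi$ for $|\xi|\le1$. This transform and its derivative are square integrable, so $\chi\in L^1$. For $\nu=\mu_1-\mu_0$, comparing Fourier transforms shows that $\nu$ is the $n$-th distributional derivative of the integrable function $\nu*\chi^{*n}$. Test this identity against $H$ times a smooth cutoff, and let the cutoff expand. We obtain
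$$\Big|\int H\,d\nu\Big|\le2\|\chi\|_1^n(e/C_1)^n\le2e^{-n}$$
for $C_1=\max\{2,e^2\|\chi\|_1\}$. The total variation distance is half the supremum of the left side over $h$. ∎

### C.2 From one cell to prefix selection

Let $n=\lceil2L\rceil+4$, and recall that $\bar s=qM/K$.

**Lemma 9.** *Let $P_0$ and $P_1$ be laws of $(a,b)\in[0,\infty)^2$ such that:*

- *$\mathbb E(a+b)\le C\bar s$ under both laws;*
- *their Poisson mixtures are within total variation distance $2e^{-n}$;*
- *$P_1(a-b\ge\delta)\ge p$ for some $\delta>0$.*

*Put $\tau_0=(K/M)\,\mathbb E_{P_0}(a-b)_+$. If $\tau_0\le\tau$, then $\mathrm{Reg}\ge cK\delta/M-\tau_0$ with an unknown marginal. The same holds with a known marginal if $a+b=\bar s$ almost surely under both laws.*

*Proof.* **The family.** Let $k=\lfloor(K-1)/(2d)\rfloor$. For large $C_0$ we have $dk\ge K/4$ and $32/p\le k\le e^L$. Choose a cell $x_0$ and disjoint groups $G_{j,0},G_{j,1}$ of $k$ other cells each, for $1\le j\le d$. For $v\in\{0,1\}^d$, the prefix $r_v$ predicts $1$ on $\{x_0\}\cup\bigcup_jG_{j,v_j}$. It is a list of $d+1$ rules.

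**The distribution.** Draw $v^\star$ uniformly. Independently for each cell, draw $(a,b)$ from $P_0$ in the groups $G_{j,v_j^\star}$, and from $P_1$ in the other groups. These are the intensities of labels $0$ and $1$. Give $(x_0,1)$ intensity $C_2M$, and give all remaining points intensity zero. Normalize to obtain $\mathcal D$. If $a+b=\bar s$ always, the marginal of $\mathcal D$ is deterministic and reveals nothing.

Draw independent Poisson counts with these intensities. If there are at least $M$ points, give the learner $M$ of them in random order. Conditionally on the intensities and on this event, they are i.i.d. from $\mathcal D$. Otherwise output a fixed prefix. Write the output as $r_{\hat v}$.

**A good event.** Let $\mathcal E$ be the event that all of the following hold:

1. there are at least $M$ points;
2. the total intensity outside $x_0$ is at most $C_2qM$;
3. $\Delta(r_{v^\star})\le\tau_0$.

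By Chebyshev's and Markov's inequalities, these fail with probabilities at most $4/C_2$, $C/C_2$ and $1/C_2$. Fix $C_2$ so that $\mathbb P(\mathcal E)\ge7/8$. On $\mathcal E$, the distribution is admissible and the total intensity is at most $2C_2M$.

**The loss.** The laws of the counts given $v_j^\star=0$ and given $v_j^\star=1$ are within total variation distance $4ke^{-n}\le1/4$. So $\hat v_j\ne v_j^\star$ with probability at least $3/8$. By Chebyshev's inequality, $G_{j,1-v_j^\star}$ contains at least $pk/2$ cells with $a-b\ge\delta$, except with probability $4/(pk)\le1/8$. These two events and $\mathcal E$ occur together with probability at least $1/8$. Summing over $j$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\Delta(r_{\hat v})\big]\ge\frac d8\cdot\frac{pk}2\cdot\frac\delta{2C_2M}\ge\frac{cK\delta}M .$$
On $\mathcal E$ the best prefix has loss at most $\tau_0$. Since regret is nonnegative, the learner's worst-case expected regret is at least $cK\delta/M-\tau_0$. ∎

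### C.3 Choosing the intensities

Let $w$ be the least number such that
$$w\ge\frac{C_1n}{L\min\{\sigma,1\}}\qquad\text{and}\qquad\pi w\text{ is an even integer}.$$
Then $w\ge2$ and $w\asymp1/\min\{\sigma,1\}$. On the strip of Lemma 8 we have $|\operatorname{Im}z|/w\le\sigma L$. Fix a threshold $z_0\in(0,w/2]$.

**Unknown marginal.** Take
$$a(z)=\bar s\,(z_0/w)^2,\qquad b(z)=\bar s\,(z/w)^2 .$$
On the strip, $|a|+|b|-\operatorname{Re}(a+b)=2\bar s(\operatorname{Im}z/w)^2\le2\bar s\rho^2L^2=2L$.

**Known marginal.** Let $s'=\bar s/(2\cos^2(z_0/w))$, which lies in $[\bar s/2,\bar s]$. Take
$$a(z)=s'\cos^2(z/w),\qquad b(z)=\bar s-s'+s'\sin^2(z/w).$$
Then $a+b=\bar s$ and $a-b=2s'\big(\sin^2(z_0/w)-\sin^2(z/w)\big)$. Since $|\cos\zeta|^2+|\sin\zeta|^2=1+2\sinh^2(\operatorname{Im}\zeta)$, on the strip we have
$$|a|+|b|-\bar s\le2\bar s\sinh^2(\sigma L)=2\bar s\rho^2L^2=2L .$$

Lemma 8 thus applies in both settings. We now obtain the three terms of Theorem 1.

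**The term $q\min\{1,\sigma^2\}$.** Take $z_0=1$ and the priors of Lemma 7(a). Then $\mathbb E(a+b)\le C\bar s$. Every odd integer is at distance at least $1$ from $\pi w\mathbb Z$. So in both settings $a\le b$ almost surely under $\mu_0$, and $\tau_0=0$. At $z=0$ we have $a-b\ge c\bar s/w^2$. Lemma 9 gives
$$\mathrm{Reg}\ge cq/w^2\ge cq\min\{1,\sigma^2\}.\tag{11}$$

**The term $q\sigma/T$.** By (11) we may assume $\sigma\le1$. Let $t=\lceil C_3T\rceil$, where $C_3$ is a large absolute constant. If $t>w/2$, then $\sigma/T\le C\sigma^2$ and (11) suffices. So assume $t\le w/2$.

Take $z_0=w/2$, and translate the priors of Lemma 7(b) by $z_0$. They remain matched. Their second moments are at most $Cw^2$, so $\mathbb E(a+b)\le C\bar s$. In both settings, the formulas for $a-b$ give:

- $a\le b$ on $[z_0,z_0+t]$;
- $(a-b)_+\le2\bar s\,|z-z_0|/w$ on $\mathbb R$;
- $a-b\ge c\bar s/(wt)$ at $z_0-1/(30t)$.

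Hence $K\delta/M\ge cq\sigma/t$ and $\tau_0\le Cq\sigma e^{-t}$, with constants that do not depend on $C_3$.

*Case $T<L$.* Here $\tau=q\sigma/(e^T-e)\ge q\sigma e^{-T}$. Since $T\ge1$, a large $C_3$ ensures both that $\tau_0\le\tau$ and that $\tau_0$ is at most half the main term of Lemma 9.

*Case $T=L$.* Condition $\mu_0$ on $[z_0,z_0+t]$. For large $C_3$, this moves it by at most $Ce^{-t}\le e^{-n}$ in total variation. The hypotheses of Lemma 9 still hold, and now $\tau_0=0$.

In both cases $\mathrm{Reg}\ge cq\sigma/T$.

**The term $\sqrt{d/M}$.** This is the standard Assouad argument. Take the uniform marginal on $d$ cells, and let $\mathcal R$ consist of their $2^d$ labelings. Set $\mathbb P[y=1\mid x_j]=(1+\beta\varepsilon_j)/2$, with uniform signs $\varepsilon_j$ and $\beta=\frac14\sqrt{d/M}$. Every prefix has transparency $1$, and one is lossless.

The sample laws for two sign vectors that differ in one place have Kullback–Leibler divergence at most $3M\beta^2/d=3/16$. By Pinsker's inequality, each sign is missed with probability at least $1/4$, at a cost of $\beta/d$. So $\mathrm{Reg}\ge\beta/4$.

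The largest of the three bounds is at least their average, which proves the theorem. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

**Upper bound in Theorem 2.** Define $\hat J$ as in Section 3.2 with the score $(A-B)_+$. The difference of the objectives (2) of $r$ and $r'$ is exactly $\hat I(r,r')+\hat J(r,r')-\hat J(r',r)$.

This score has increments at most $1$. Its Poisson bias lies in $[0,\min\{s,\sqrt s\}]$, by Jensen's inequality, the bound $(A-B)_+\le A$, and $\operatorname{Var}(A-B)=s$. By Cauchy–Schwarz, the Poisson bias of $\hat J$ is at most $\min\{q,\sqrt{qK/M}\}$. By Lemma 6 and Hoeffding's inequality, the largest fluctuation over all pairs has mean at most $C\sqrt{d/M}$. The bound follows from (3).

**Lower bound in Theorem 2.** The term $\sqrt{d/M}$ holds for every learner, by Appendix C. For the other term, put
$$k=K-2,\qquad m=qM/4,\qquad V=\min\{m,\sqrt{km}\}.$$
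Spread mass $q/4$ uniformly over a set $G$ of $k$ cells whose labels are fair coins. Give a cell $x_1$ label $0$ and mass $c'V/M$, where $c'\le1$ is a small constant. Give the remaining mass to a cell $x_0$ with label $1$.

Let $r_0$ predict $1$ on $\{x_0\}\cup G$, and let $r_1$ predict $1$ on $\{x_0,x_1\}$. Both have transparency at least $\psi$. Their losses are $\Delta(r_0)=0$ and $\Delta(r_1)=c'V/M$. The plug-in learner returns $r_1$ whenever $X_0=\sum_{x\in G}(A^{r_0}_x-B^{r_0}_x)_+$ exceeds the number $X_1$ of examples at $x_1$.

For $x\in G$, the difference of the two counts is symmetric, with variance $v=m/k$ and fourth moment at most $v+3v^2$. By Hölder's inequality, its mean absolute value is at least $v/\sqrt{1+3v}$. Hence $\mathbb EX_0\ge V/4$. The Efron–Stein inequality gives $\operatorname{Var}X_0\le4m\le16V^2$, where we used $m\ge1/4$.

By the Paley–Zygmund inequality, $X_0\ge V/8$ with probability at least an absolute constant $c''>0$. By Markov's inequality, $X_1\ge V/8$ with probability at most $8c'$. Taking $c'=c''/16$, the expected regret is at least $cV/M\ge c\min\{q,\sqrt{qK/M}\}$. ∎

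**Proof of Corollary 3.** For small $c$, regret $\epsilon\le cq$ is possible only when the minima in Theorems 1 and 2 are attained by their second arguments. Samples with $M<d$ or $qM<1$ cannot suffice. Indeed, the proof of (11) does not use $M\ge d$, and $qM\le d$ gives $\rho L\ge e^{L/2}$ and thus $\sigma\ge1/2$.

The first row now follows from Theorem 2. For $\sigma\le1$, we have $T\asymp1$ when $\tau=1$, and $T=L$ when $\tau=0$. The second row follows from
$$q\rho^2=\frac K{ML},\qquad q\rho=\sqrt{\frac{qK}{ML}}.$$
With a known marginal,
$$M=\frac{KL}{q\sinh^2(\sigma L)}.$$
For fixed $d$, $q$ and $\sigma$, this is $K^{1-2\sigma+o(1)}$. By Theorem 1, as $K\to\infty$ the critical value of $\sigma$ has order $\epsilon/q$ when $\tau=1$, and order $\sqrt{\epsilon/q}$ when $\tau=0$. This gives the third row. ∎
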